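# An explicit iterative algorithm for a finite family of Lipschitz pseudo-contractions: convergence under differentiability at a common fixed point, and a counterexample without it

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Yang solved strongly monotone variational inequalities over the common fixed points of finitely many λ-strictly pseudo-contractive mappings, λ < 1, by an algorithm that evaluates each mapping once per step. We ask whether the same algorithm can reach λ = 1. We give one explicit choice of parameters, built from a normal sequence, for which it converges strongly in every real Hilbert space, provided that each mapping is a Lipschitz pseudo-contraction that is Gâteaux differentiable at some common fixed point. Differentiability cannot be omitted: two mappings of the plane, smooth except at one point, defeat every choice of parameters in [0, 1]. When the squared relaxation parameters are at most of the order of the step sizes, power-law and periodically modulated relaxations fail even for linear mappings. Finally, we extend the convergence theorem to a class that contains all strict pseudo-contractions.

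**Keywords:** pseudo-contractive mapping; strong convergence; variational inequalities; common fixed points; normal sequence

## 1 Introduction

Let $S_1,\dots,S_N$ be self-mappings of a real Hilbert space $H$ with $C=\bigcap_{i=1}^N\mathrm{Fix}(S_i)\ne\emptyset$. Let $F,V:H\to H$ be Lipschitz, and let $\mu,\gamma>0$ be such that $G=\mu F-\gamma V$ is strongly monotone. We consider the problem of finding $x^*\in C$ with

$$\langle Gx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

In 2001, Yamada [1] treated nonexpansive mappings and $V=0$ by the hybrid steepest-descent method, to which Tian [2] added a viscosity term. Buong and Duong [3] and Zhou and Wang [4] handled finite families by composing relaxations of the mappings.

In 2014, Zhang and Yang [5] combined these ideas in the scheme

$$x_{k+1}=\alpha_k\gamma Vx_k+(I-\mu\alpha_kF)T_N^k\cdots T_1^kx_k,\qquad T_i^k=(1-\beta_k^i)I+\beta_k^iS_i.\tag{1.2}$$

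They assumed $\alpha_k\to0$, $\sum\alpha_k=\infty$, $\beta_{k+1}^i-\beta_k^i\to0$, and suitable conditions on $F,\mu,\gamma$. They obtained strong convergence first for nonexpansive mappings and then for $\lambda_i$-strictly pseudo-contractive ones. In the form (1.2), their result keeps $\beta_k^i$ in a compact subinterval of $(0,1-\lambda_i)$.

For pseudo-contractions, that is, for $\lambda_i=1$, this interval is empty. The later theory for sequences of strongly quasi-nonexpansive operators [6] does not apply either, since every nontrivial relaxation of a pseudo-contraction may increase the distance to its fixed point. Indeed, Mann's iteration can fail for a single Lipschitz pseudo-contraction [7].

For one mapping $S$, a remedy goes back to the regularized iteration of Bruck [8], which can be written as

$$x_{k+1}=\alpha_ku+(1-\alpha_k)\bigl((1-\beta_k)x_k+\beta_kSx_k\bigr).\tag{1.3}$$

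It converges for Lipschitz $S$ and suitable parameters with $\beta_k^2\ll\alpha_k\ll\beta_k$; see [9, 10], and [11] for recent rates. For common fixed points of several Lipschitz pseudo-contractions, the published theorems known to us use additional operations, such as an Ishikawa step with a second evaluation [12, 13] or an implicit step [14].

It is therefore natural to ask whether (1.2) itself, with its $N$ independent sequences of relaxation parameters, can solve (1.1) for Lipschitz pseudo-contractions. For $N\ge2$, the answer depends on differentiability at a single point, which plays no role for (1.3).

- If each $S_i$ is Gâteaux differentiable at some point of $C$, then (1.2) converges strongly for explicit parameters that depend only on $N$ (Theorem 3.1). The algorithm uses no derivatives and no Lipschitz constants.
- Without differentiability, there are two mappings of the plane for which all parameters in $[0,1]$ fail, even adaptively chosen ones (Theorem 3.2).
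- The successful parameters follow the digits of a normal number. In the range $(\beta_k^i)^2=O(\alpha_k)$, power-law and periodically modulated parameters fail even for linear mappings (Theorem 3.3).

Section 4 extends Theorem 3.1 to a class that includes the mappings of [5].

The main observation is that differentiability at $p\in C$ forces $I-S_i$ to agree with an affine operator wherever $\langle x-S_ix,x-p\rangle$ vanishes, however far $x$ is from $p$. We combine it with several known devices: Minty's argument [15], Banach limits as used by Shioji and Takahashi [16], the averaging condition of Kushner and Clark [17], and an orthogonality argument in the spirit of Kakutani's random ergodic theorem [18].

## 2 Preliminaries

An operator $A:H\to H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$. It is $\sigma$-strongly monotone, where $\sigma>0$, if $A-\sigma I$ is monotone. A mapping $S$ is a pseudo-contraction if $I-S$ is monotone. We say that $A$ is Gâteaux differentiable at $p$ if there is a bounded linear operator $D$ such that $\|A(p+tv)-Ap-tDv\|=o(|t|)$ as $t\to0$, for every $v\in H$.

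A Banach limit is a positive, shift-invariant linear functional $\mathrm{LIM}$ on the bounded real sequences with $\mathrm{LIM}\,1=1$. It extends the ordinary limit.

In this section, $\{a_n\}_{n\ge1}\subset(0,1]$ satisfies

$$a_n\to0,\qquad\sum_{n=1}^\infty a_n=\infty,\qquad\frac{a_{n+1}}{a_n}\to1.\tag{2.1}$$

**Definition 2.1** A bounded real sequence $\{b_n\}$ is *negligible* if

$$\lim_{n\to\infty}\ \sup\Bigl\{\Bigl|\sum_{j=n}^{n'}a_jb_j\Bigr|:\ n'\ge n,\ \sum_{j=n}^{n'}a_j\le1\Bigr\}=0.$$

Let $\Theta$ be a set with $d$ elements. A sequence $\{\theta_n\}\subset\Theta$ is *$\{a_n\}$-normal* if, for every $\ell\ge1$ and every word $w\in\Theta^\ell$, the sequence $\mathbf 1[(\theta_n,\dots,\theta_{n+\ell-1})=w]-d^{-\ell}$ is negligible.

For $a_n=1/n$, summation by parts bounds the above supremum by $3\sup_{j\ge n-1}|b_1+\dots+b_j|/j$. Hence every sequence that is normal in the classical sense is $\{1/n\}$-normal. An explicit example is Champernowne's sequence, obtained by writing the base-$d$ digits of $1,2,3,\dots$ one after another [19, 20].

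**Lemma 2.1** ([15]) *Let $A:H\to H$ be monotone and continuous. Then $Ax=0$ if and only if $\langle Ay,y-x\rangle\ge0$ for all $y\in H$.*

In particular, $C$ is closed and convex when the $S_i$ are Lipschitz pseudo-contractions, so (1.1) has a unique solution.

**Lemma 2.2** *Let $\sigma>0$, and let $\{s_n\}\subset[0,\infty)$ and $\{b_n\}$ be bounded sequences such that*

$$s_{n+1}\le(1-\sigma a_n)s_n+a_nb_n$$

*for all large $n$. Then there is a Banach limit that vanishes on all negligible sequences and satisfies $\sigma\limsup_ns_n\le\mathrm{LIM}\,b_n$.*

*Proof* Choose $n_0$ so that for $n\ge n_0$ the inequality holds, $\sigma a_n<1$ and $a_n\le1/2$. For a bounded sequence $c$, put

$$t_{n_0}(c)=0,\qquad t_{n+1}(c)=(1-\sigma a_n)t_n(c)+\sigma a_nc_n.$$

Each $t_n$ is a positive linear functional of norm at most one. Since $\prod_{n\ge n_0}(1-\sigma a_n)=0$, we have $t_n(1)\to1$ and $\sigma s_n\le t_n(b)+o(1)$.

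Let $c$ be negligible. For large $n$ choose $j=j(n)$ with $1/2\le\sum_{l=j}^{n-1}a_l\le1$, and note that $j(n)\to\infty$. The products $\prod_{r=l+1}^{n-1}(1-\sigma a_r)$ lie in $[0,1]$ and increase with $l$. Summation by parts therefore gives

$$|t_n(c)|\le e^{-\sigma/2}|t_j(c)|+\sigma\max_{j\le r<n}\Bigl|\sum_{l=r}^{n-1}a_lc_l\Bigr|.$$

The last term tends to zero. Taking upper limits, we obtain $t_n(c)\to0$.

Choose a subsequence with $s_{n_r}\to\limsup_ns_n$, and let $\mathrm{LIM}\,c_n$ be the limit of $t_{n_r}(c)$ along a fixed free ultrafilter. Only shift invariance remains to be checked. If $|c_n|\le1$ for all $n$ and $\sum_{j=n}^{n'}a_j\le1$, then

$$\Bigl|\sum_{j=n}^{n'}a_j(c_{j+1}-c_j)\Bigr|\le a_n+a_{n'}+\sup_{j>n}\Bigl|\frac{a_{j-1}}{a_j}-1\Bigr|.$$

Thus $\{c_{n+1}-c_n\}$ is negligible, and $\mathrm{LIM}$ vanishes on it. □

**Lemma 2.3** *Let $A:H\to H$ be monotone and Lipschitz. Suppose that $Ap=0$ and that $A$ has Gâteaux derivative $D$ at $p$. Then $D$ is monotone. Moreover, for every bounded set $X$, compact set $E$ and $\varepsilon>0$, there is $c>0$ such that*

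$$|\langle Ax+D^*(x-p),v\rangle|\le\varepsilon+c\langle Ax,x-p\rangle,\quad\forall x\in X,\ v\in E.\tag{2.2}$$

*Proof* We may assume $p=0$. Then $\langle Dv,v\rangle=\lim_{t\to0}t^{-2}\langle A(tv),tv\rangle\ge0$.

Fix $v$. The inequality $\langle Ax-A(tv),x-tv\rangle\ge0$ can be rearranged as

$$t\langle Ax+D^*x,v\rangle\le\langle Ax,x\rangle-\langle A(tv)-tDv,x\rangle+t\langle A(tv),v\rangle.$$

The last two terms are $o(|t|)$, uniformly for $x\in X$. Taking $t=\pm t_0$ with $t_0>0$ small, we get

$$|\langle Ax+D^*x,v\rangle|\le\varepsilon/2+t_0^{-1}\langle Ax,x\rangle,\quad\forall x\in X.$$

Since $A+D^*$ is bounded on $X$, applying this to a sufficiently fine finite net of $E$ proves (2.2). □

## 3 Main results

We first describe the parameters. Call a finite set $\Theta\subset[0,1]^N$ an *admissible alphabet* if it contains a basis of $\mathbb R^N$ together with an irrational multiple of each vector of that basis. With $\mathbf e_i$ the standard basis vectors, an example is

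$$\Theta=\bigl\{c\,\bigl((1,\dots,1)+\mathbf e_i\bigr):\ c\in\{1/4,\sqrt2/4\},\ 1\le i\le N\bigr\}.\tag{3.1}$$

Given positive integers $m_n$, put $k_1=0$, $k_{n+1}=k_n+m_n$ and $I_n=\{k_n,\dots,k_{n+1}-1\}$. Given $a_n\in(0,1]$ and letters $\theta_n=(\theta_n^1,\dots,\theta_n^N)\in\Theta$, set

$$\alpha_k=\frac{a_n}{m_n},\qquad\beta_k^i=\frac{\theta_n^i}{m_n},\qquad k\in I_n.\tag{3.2}$$

**Theorem 3.1** *Let $S_1,\dots,S_N$ be Lipschitz pseudo-contractions of a real Hilbert space $H$ with $C=\bigcap_{i=1}^N\mathrm{Fix}(S_i)\neq\emptyset$. Suppose that each $S_i$ is Gâteaux differentiable at some point $p_i\in C$. Let $F,V$ be Lipschitz, and let $G=\mu F-\gamma V$ be $\sigma$-strongly monotone. Let the parameters be given by (3.2) with an admissible alphabet, and assume that*

(i) *$\{a_n\}$ satisfies (2.1);*

(ii) *$a_nm_n\to\infty$;*

(iii) *$\{\theta_n\}$ is $\{a_n\}$-normal.*

*Then, for every $x_0\in H$, the sequence defined by (1.2) converges strongly to the unique solution $x^*$ of (1.1).*

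For instance, one may take the alphabet (3.1), $a_n=1/n$, $m_n=2n^2$, and Champernowne's sequence in base $2N$. Then $\alpha_k$ has order $k^{-1}$ and $\beta_k^i$ has order $k^{-2/3}$.

*Proof* Put $A_i=I-S_i$, and let $D_i$ be the derivative of $A_i$ at $p_i$. For $\theta\in\Theta$, the operators $A_\theta=\sum_i\theta^iA_i$ and $D_\theta=\sum_i\theta^iD_i$ are monotone. We write

$$d=|\Theta|,\qquad h_n=1/m_n,\qquad u=-Gx^*,\qquad z_k=x_k-x^*,\qquad\zeta_n=z_{k_n},$$

and denote by $[c_k]_n=h_n\sum_{k\in I_n}c_k$ the mean of a sequence over the block $I_n$. By (ii), $h_n\to0$. When $k$ and $n$ occur together, $k\in I_n$. Implied constants do not depend on $k$ or $n$.

**Step 1.** We show that $\{x_k\}$ is bounded and choose a Banach limit.

Let $y_0=x_k$ and $y_i=T_i^ky_{i-1}=y_{i-1}-h_n\theta_n^iA_iy_{i-1}$. Since $A_i$ is Lipschitz and $A_ix^*=0$, induction on $i$ gives $\|y_i-x_k\|=O(h_n\|z_k\|)$. Also,

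$$x_{k+1}=y_N-\alpha_kGx_k-\mu\alpha_k(Fy_N-Fx_k)$$

and $\alpha_k\le h_n$. Hence

$$x_{k+1}=x_k-h_nA_{\theta_n}x_k-\alpha_kGx_k+O(h_n^2\|z_k\|).\tag{3.3}$$

For each fixed $q\in C$, it follows that

$$\begin{aligned}\|x_{k+1}-q\|^2={}&\|x_k-q\|^2-2h_n\langle A_{\theta_n}x_k,x_k-q\rangle\\&-2\alpha_k\langle Gx_k,x_k-q\rangle+O\bigl(h_n^2(1+\|z_k\|^2)\bigr).\end{aligned}\tag{3.4}$$

Take $q=x^*$. By monotonicity, and because $h_n^2=o(\alpha_k)$ by (ii),

$$\|z_{k+1}\|^2\le(1-2\sigma\alpha_k)\|z_k\|^2+2\alpha_k\langle u,z_k\rangle+o(\alpha_k)(1+\|z_k\|^2).\tag{3.5}$$

For large $k$, the right side is at most $(1-\sigma\alpha_k)\|z_k\|^2+\alpha_k(1+2\|u\|^2/\sigma)$. Thus $M=\sup_k\|z_k\|$ is finite.

Now iterate (3.5) over $I_n$. For large $n$ we have $(1-2\sigma\alpha_k)^{m_n}\le1-\sigma a_n$, and $(1-2\sigma\alpha_k)^j=1+O(a_n)$ for $0\le j\le m_n$. Therefore

$$\|\zeta_{n+1}\|^2\le(1-\sigma a_n)\|\zeta_n\|^2+a_n\bigl(2\langle u,[z_k]_n\rangle+o(1)\bigr).$$

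Also $\|z_k\|^2\le\|\zeta_n\|^2+O(a_n)$ for $k\in I_n$. Lemma 2.2 provides a Banach limit, vanishing on negligible sequences, such that

$$\sigma\limsup_{k\to\infty}\|z_k\|^2\le2\,\mathrm{LIM}\,\langle u,[z_k]_n\rangle.\tag{3.6}$$

We fix this Banach limit. For bounded real sequences, we write $b_n\sim c_n$ if $\mathrm{LIM}\,|b_n-c_n|=0$.

**Step 2.** We linearize the iteration in a weak, averaged sense.

Summing (3.4) over $I_n$ gives

$$2\bigl[\langle A_{\theta_n}x_k,x_k-q\rangle\bigr]_n=\|x_{k_n}-q\|^2-\|x_{k_{n+1}}-q\|^2+O(a_n+h_n).$$

The left side is nonnegative. By shift invariance,

$$\bigl[\langle A_{\theta_n}x_k,x_k-q\rangle\bigr]_n\sim0,\quad\forall q\in C.\tag{3.7}$$

Applying (2.2) to $A_i$ at $x=x^*$, where $A_ix^*=0$, we find $D_i^*(x^*-p_i)=0$. Hence the bounded sequence $r_k=A_{\theta_n}x_k+D_{\theta_n}^*z_k$ satisfies

$$r_k=\sum_{i=1}^N\theta_n^i\bigl(A_ix_k+D_i^*(x_k-p_i)\bigr).$$

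Since $p_i$ is a zero of every $A_j$, we have $\theta_n^i\langle A_ix_k,x_k-p_i\rangle\le\langle A_{\theta_n}x_k,x_k-p_i\rangle$. Given a compact set $E$ and $\varepsilon>0$, estimate (2.2) therefore yields a constant $c$ with

$$\max_{w\in E}|\langle r_k,w\rangle|\le N\varepsilon+c\sum_{i=1}^N\langle A_{\theta_n}x_k,x_k-p_i\rangle.$$

Using (3.7) and then letting $\varepsilon\to0$, we obtain

$$\Bigl[\max_{w\in E}|\langle r_k,w\rangle|\Bigr]_n\sim0.\tag{3.8}$$

Moreover, (3.3) becomes

$$z_{k+1}=z_k+h_nD_{\theta_n}^*z_k-h_nr_k+O\bigl(h_n(a_n+h_n)\bigr).\tag{3.9}$$

**Step 3.** We compare the iterates in a block with the iterate at its end.

Put

$$U_\theta(t)=\exp(-tD_\theta),\qquad U_\theta=U_\theta(1),\qquad R_\theta=\int_0^1U_\theta(t)\,dt.$$

Since $D_\theta$ is monotone, $\|U_\theta(t)\|\le1$ for $t\ge0$. Fix $v\in H$, and let $E$ be the compact set $\{U_\theta(t)v:\theta\in\Theta,\ 0\le t\le1\}$.

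For $k\in I_n$ and $k\le l\le k_{n+1}$, put $v_l=U_{\theta_n}((l-k)h_n)v\in E$. For $l<k_{n+1}$ we have $v_{l+1}=v_l-h_nD_{\theta_n}v_l+O(h_n^2)$. When we pair this with (3.9), the first-order terms containing $D_{\theta_n}$ cancel:

$$\langle z_{l+1},v_{l+1}\rangle-\langle z_l,v_l\rangle=-h_n\langle r_l,v_l\rangle+O\bigl(h_n(a_n+h_n)\bigr).$$

Summing over $l$, we find

$$\bigl|\langle z_k,v\rangle-\langle\zeta_{n+1},U_{\theta_n}((k_{n+1}-k)h_n)v\rangle\bigr|\le h_n\sum_{l\in I_n}\max_{w\in E}|\langle r_l,w\rangle|+O(a_n+h_n).$$

We use this first with $k=k_n$. We then average it over $k\in I_n$, which produces a Riemann sum for $R_{\theta_n}v$ with error $O(h_n)$. By (3.8),

$$\langle\zeta_n,v\rangle\sim\langle\zeta_{n+1},U_{\theta_n}v\rangle,\qquad\langle[z_k]_n,v\rangle\sim\langle\zeta_{n+1},R_{\theta_n}v\rangle.\tag{3.10}$$

These relations remain valid if $n$ is shifted by a fixed integer. They also remain valid if $v$ depends on $n$ but takes only finitely many values.

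**Step 4.** We use normality. Define $\zeta\in H$ by $\langle\zeta,v\rangle=\mathrm{LIM}\,\langle\zeta_n,v\rangle$ for all $v\in H$. We claim that, for every $f:\Theta\to H$,

$$\mathrm{LIM}\,\langle\zeta_{n+1},f(\theta_n)\rangle=\frac1d\sum_{\theta\in\Theta}\langle\zeta,f(\theta)\rangle.\tag{3.11}$$

This is clear for constant $f$, so we may assume $\sum_\theta f(\theta)=0$. Fix $\ell\ge1$. For $w=(w_0,\dots,w_{\ell-1})\in\Theta^\ell$ and $0\le j<\ell$, put

$$g_j(w)=U_{w_{\ell-1}}\cdots U_{w_{j+1}}f(w_j),\qquad g=\frac1\ell\sum_{j=0}^{\ell-1}g_j,$$

where an empty product is $I$. If $j<j'$, then $g_{j'}$ does not depend on $w_j$, while the sum of $g_j$ over $w_j$ is zero. Hence the $g_j$ are orthogonal for the uniform measure on $\Theta^\ell$, and

$$d^{-\ell}\sum_{w\in\Theta^\ell}\|g(w)\|^2\le\frac1\ell\max_\theta\|f(\theta)\|^2.$$

Repeated use of the first relation in (3.10) gives

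$$\langle\zeta_{n+j+1},f(\theta_{n+j})\rangle\sim\langle\zeta_{n+\ell},g_j(\theta_n,\dots,\theta_{n+\ell-1})\rangle.$$

The Banach limit of the left side does not depend on $j$. Averaging over $j$, and using (iii) and the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}\bigl|\mathrm{LIM}\,\langle\zeta_{n+1},f(\theta_n)\rangle\bigr|&\le M\,\mathrm{LIM}\,\|g(\theta_n,\dots,\theta_{n+\ell-1})\|\\&=Md^{-\ell}\sum_w\|g(w)\|\le\frac M{\sqrt\ell}\max_\theta\|f(\theta)\|.\end{aligned}$$

Letting $\ell\to\infty$ proves (3.11).

**Step 5.** Finally, we show that $\hat x=x^*+\zeta$ lies in $C$ and deduce convergence.

By (3.10), and (3.11) with $f(\theta)=U_\theta v$, we have $\zeta=d^{-1}\sum_\theta U_\theta^*\zeta$. Each $U_\theta^*\zeta$ has norm at most $\|\zeta\|$, so strict convexity gives $U_\theta^*\zeta=\zeta$ for all $\theta\in\Theta$.

Let $b$ belong to the basis in the definition of an admissible alphabet. The set

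$$\{t\in\mathbb R:\exp(-tD_b^*)\zeta=\zeta\}$$

is a closed subgroup of $\mathbb R$ containing $1$ and an irrational number. It is therefore $\mathbb R$, and so $D_b^*\zeta=0$. By linearity, $D_\theta^*\zeta=0$ for all $\theta\in\Theta$, and hence $R_\theta^*\zeta=\zeta$.

Fix $\theta\in\Theta$ and put $\chi_n=\mathbf 1[\theta_n=\theta]$, so that $\mathrm{LIM}\,\chi_n=1/d$. The second relation in (3.10), together with (3.11), gives

$$\mathrm{LIM}\,\chi_n\langle[z_k]_n,v\rangle=\frac1d\langle\zeta,R_\theta v\rangle=\frac1d\langle\zeta,v\rangle,\quad\forall v\in H.\tag{3.12}$$

Let $y\in H$. If $\theta_n=\theta$, then monotonicity yields

$$\begin{aligned}\langle A_\theta y,y-x_k\rangle&\ge\langle A_\theta x_k,y-x_k\rangle\\&=\langle r_k,y-x^*\rangle-\langle z_k,D_\theta(y-x^*)\rangle-\langle A_\theta x_k,z_k\rangle.\end{aligned}$$

Multiply by $\chi_n$, average over $I_n$, and apply $\mathrm{LIM}$. By (3.7), (3.8) and (3.12),

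$$\langle A_\theta y,y-\hat x\rangle\ge-\langle D_\theta^*\zeta,y-x^*\rangle=0.$$

Lemma 2.1 gives $A_\theta\hat x=0$. As $\Theta$ spans $\mathbb R^N$, it follows that $A_i\hat x=0$ for every $i$, that is, $\hat x\in C$.

Summing (3.12) over $\theta$, and using (3.6) and (1.1), we conclude that

$$\sigma\limsup_{k\to\infty}\|x_k-x^*\|^2\le2\langle u,\zeta\rangle=-2\langle Gx^*,\hat x-x^*\rangle\le0.\qquad\square$$

We next show that neither differentiability nor condition (iii) can be omitted. It is enough to take $N=2$, $F=I$, $V\equiv u$ and $\mu=\gamma=1$. Then (1.2) reads

$$x_{k+1}=\alpha_ku+(1-\alpha_k)T_2^kT_1^kx_k.\tag{3.13}$$

We identify $\mathbb R^2$ with $\mathbb C$ and put $\Sigma=\{re^{\mathrm it}:r\ge0,\ |t|\le\pi/4\}$.

**Theorem 3.2** *For every $\delta>0$ there are $(1+\delta)$-Lipschitz pseudo-contractions $S_1,S_2$ of $\mathbb R^2$ with the following properties.*

(a) *They are positively homogeneous and $C^\infty$ away from the origin, and $C=\{0\}$.*

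(b) *For $u=1$, all $\alpha_k,\beta_k^1,\beta_k^2\in[0,1]$ and every $x_0\in\Sigma$, the sequence (3.13) satisfies $|x_k|\ge\min\{|x_0|,1/\sqrt2\}$ for all $k$. If $\sum\alpha_k=\infty$, then $\liminf_k|x_k|\ge1/\sqrt2$.*

*Proof* On $J=(\pi/4,7\pi/4)$, the function $\rho_0(t)=\sin\bigl(\frac23(t-\frac\pi4)\bigr)$ belongs to $H_0^1(J)$ and satisfies $\int_J(\rho_0^2-\rho_0'^2)=5\pi/12>0$. By density and scaling, there is $\rho\in C_c^\infty(J)$ with $\int_J(\rho^2-\rho'^2)=2\pi$. Extend $\rho$ by zero to $[0,2\pi]$ and then periodically, and put

$$\phi(t)=\int_0^t\bigl(1+\rho'(s)^2-\rho(s)^2\bigr)\,ds.$$

Then $\phi$ is smooth and $2\pi$-periodic. For $|t|\le\pi/4$ we have $\rho(t)=0$ and $\phi(t)=t$. Define $B0=0$ and

$$Bx=\bigl(\rho(t)^2+\mathrm i\phi(t)\bigr)x,\qquad x=re^{\mathrm it}\ne0.$$

In the orthonormal frame $(e^{\mathrm it},\mathrm ie^{\mathrm it})$, the derivative of $B$ at $x\neq0$ is

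$$\begin{pmatrix}\rho^2&2\rho\rho'-\phi\\ \phi&\rho^2+\phi'\end{pmatrix}.$$

This matrix is bounded, and its quadratic form at $(\xi,\eta)$ equals $(\rho\xi+\rho'\eta)^2+\eta^2\ge0$. Integrating along segments that miss the origin, and using continuity, we see that $B$ is monotone and Lipschitz.

Let $t_1=\pi/4$, $t_2=-\pi/4$ and $0<\varepsilon\le1$, and put

$$A_jx=\varepsilon(Bx-\mathrm it_jx),\qquad S_j=I-A_j,\qquad j=1,2.$$

Each $A_j$ is monotone and $\varepsilon K$-Lipschitz, with $K$ independent of $\varepsilon$. Hence $S_j$ is a pseudo-contraction with Lipschitz constant at most $\sqrt{1+\varepsilon^2K^2}$, which is at most $1+\delta$ for small $\varepsilon$. Since $A_2x-A_1x=\mathrm i\varepsilon\pi x/2$, the origin is the only common fixed point. This proves (a).

For $x=re^{\mathrm it}$ with $|t|\le\pi/4$, and $\beta\in[0,1]$, we have

$$(1-\beta)x+\beta S_jx=\bigl(1-\mathrm i\beta\varepsilon(t-t_j)\bigr)x.$$

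This point has modulus at least $r$. If $r>0$, its argument $t-\arctan(\beta\varepsilon(t-t_j))$ lies between $t$ and $t_j$. Thus every relaxation step maps $\Sigma$ into itself and does not decrease the modulus.

For the same $x$ and $\alpha\in[0,1]$, the point $\alpha+(1-\alpha)x$ lies in the convex set $\Sigma$. Its inner product with $e^{\mathrm it}$ is at least $\alpha/\sqrt2+(1-\alpha)r$. Consequently $x_k\in\Sigma$ for all $k$, and

$$|x_{k+1}|\ge(1-\alpha_k)|x_k|+\frac{\alpha_k}{\sqrt2}.$$

Both assertions in (b) follow. □

**Remark 3.1** The proof applies to relaxation and anchoring steps taken in any order and chosen adaptively. Being positively homogeneous, the two mappings have one-sided directional derivatives at the origin. So directional differentiability is not enough in Theorem 3.1.

**Theorem 3.3** *Let $\alpha_k,\beta_k^1,\beta_k^2\in(0,1]$ satisfy $\sum\alpha_k=\infty$ and $(\beta_k^i)^2=O(\alpha_k)$ for $i=1,2$. Suppose that one of the following holds.*

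(a) *The sequence $q_k=\beta_k^1/(\beta_k^1+\beta_k^2)$ has bounded variation.*

(b) *There are $c,R>0$ such that the sums $\Delta_k=\sum_{j=0}^k(\beta_j^1-c\beta_j^2)$ satisfy*

$$\limsup_{n\to\infty}\frac{\sum_{k\le n}\alpha_k\mathbf 1[|\Delta_k|\le R]}{\sum_{k\le n}\alpha_k}>0.$$

*Then there are linear pseudo-contractions $S_1,S_2$ with $C=\{0\}$, and a vector $u$, such that no sequence generated by (3.13) converges to $0$. One may take $H=\mathbb R^3$ in case* (a) *and $H=\mathbb R^2$ in case* (b).

*Proof* In both cases we take $S_j=I-A_j$ with $A_j$ skew-symmetric.

(a) Let $A_jx=\mathbf e_j\times x$ and $u=\mathbf e_1+\mathbf e_2$. Then $C=\{0\}$. The vector $v_k=q_k\mathbf e_1+(1-q_k)\mathbf e_2$ satisfies $\langle v_k,u\rangle=1$, and

$$T_2^kT_1^kx=x-(\beta_k^1+\beta_k^2)\,v_k\times x+\beta_k^1\beta_k^2A_2A_1x.$$

Suppose that $x_k\to0$. Since $\beta_k^1\beta_k^2=O(\alpha_k)$, we get

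$$\langle v_{k+1},x_{k+1}\rangle-\langle v_k,x_k\rangle=\alpha_k(1+o(1))+O(|q_{k+1}-q_k|).$$

Summation gives $\langle v_k,x_k\rangle\to\infty$, a contradiction.

(b) For real $t\ne0$, let $A_1x=\mathrm itx$, $A_2x=-\mathrm ictx$ and $u=1$. Again $C=\{0\}$. With $\Delta_{-1}=0$, the operator $T_2^kT_1^k$ is multiplication by $e^{-\mathrm it(\Delta_k-\Delta_{k-1})}+O(\alpha_k)$. Hence

$$e^{\mathrm it\Delta_k}x_{k+1}-e^{\mathrm it\Delta_{k-1}}x_k=\alpha_ke^{\mathrm it\Delta_k}+O(\alpha_k|x_k|).$$

If $x_k\to0$ for some starting point, then summation gives

$$\frac{\sum_{k\le n}\alpha_ke^{\mathrm it\Delta_k}}{\sum_{k\le n}\alpha_k}\to0.$$

Suppose that this happens for every $t\neq0$, and integrate in $t$ against the standard Gaussian measure. By dominated convergence, the same weighted means of $e^{-\Delta_k^2/2}$ tend to zero. This contradicts (b). □

**Remark 3.2** Within the stated range, case (a) covers all power laws $\beta_k^i=c_i(k+1)^{-s_i}$, since $q_k$ is then monotone. Case (b) covers the following three modifications of the example after Theorem 3.1, with $N=2$ and the alphabet (3.1).

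1. *Periodic letters.* Choose $c$ so that $\theta_n^1-c\theta_n^2$ has sum zero over a period. Then $\{\Delta_k\}$ is bounded.
2. *A new random letter at every step.* Let $\alpha_k=(k+1)^{-1}$ and $\beta_k^i=\xi_k^i(k+1)^{-2/3}$, with $\xi_k$ independent and uniform on $\Theta$. For $c=1$, the increments of $\Delta_k$ are independent and centred, with summable variances. So $\{\Delta_k\}$ converges almost surely.
3. *Every word with positive frequency.* Let $w_1,w_2,\dots$ be independent, identically distributed nonempty words of finite mean length, each word having positive probability. Let $w_j'$ be $w_j$ with the two coordinates of each letter exchanged, and take $\{\theta_n\}=w_1w_1'w_2w_2'\cdots$. Almost surely, every word occurs with positive lower frequency. However, for $c=1$ we have $|\Delta_k|\le1$ throughout the block of the first letter of each $w_j$. These blocks have positive density, hence positive logarithmic density, so (b) holds.

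In particular, condition (iii) cannot be weakened to the requirement that every word occur with positive lower frequency.

## 4 An extension of the convergence theorem

Recall that $Q:H\to H$ is $\lambda$-strictly pseudo-contractive, where $0\le\lambda<1$, if and only if

$$\langle(I-Q)x-(I-Q)y,x-y\rangle\ge\frac{1-\lambda}2\|(I-Q)x-(I-Q)y\|^2,\quad\forall x,y\in H.\tag{4.1}$$

Such a mapping is Lipschitz, but it need not be differentiable at any of its fixed points. We now show that this kind of nondifferentiability is harmless.

**Theorem 4.1** *Theorem 3.1 remains true if its differentiability assumption is replaced by the following one. For each $i$,*

$$I-S_i=(I-P_i)+(I-Q_i),$$

*where $Q_i$ is $\lambda_i$-strictly pseudo-contractive and $P_i$ is a Lipschitz pseudo-contraction that is Gâteaux differentiable at some $p_i\in C$.*

*Proof* In the proof of Theorem 3.1, differentiability served only to provide bounded linear monotone operators $D_i$ for which $A_i=I-S_i$ satisfies (2.2) at $p_i$. We verify this property, omitting the index $i$. Put

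$$B_1x=(I-P)x-(I-P)p,\qquad B_2x=(I-Q)x-(I-Q)p.$$

Both operators are monotone and vanish at $p$, and $A=B_1+B_2$ because $Ap=0$. Hence

$$0\le\langle B_jx,x-p\rangle\le\langle Ax,x-p\rangle,\qquad j=1,2.$$

By Lemma 2.3, the derivative $D$ of $B_1$ at $p$ is monotone and $B_1$ satisfies (2.2). By Young's inequality and (4.1),

$$|\langle B_2x,v\rangle|\le\varepsilon+\frac{\|v\|^2}{4\varepsilon}\|B_2x\|^2\le\varepsilon+\frac{\|v\|^2}{2\varepsilon(1-\lambda)}\langle Ax,x-p\rangle.$$

Since $\varepsilon>0$ is arbitrary, adding the two estimates gives (2.2) for $A$ with the same $D$. □

Taking $P_i=I$ covers every family treated in [5], with parameters that do not depend on the constants $\lambda_i$. Taking $I-P_i$ bounded, linear and skew-adjoint covers the common zeros of saddle operators

$$(x,y)\mapsto\bigl(\nabla f_i(x)+K_i^*y,\ \nabla g_i(y)-K_ix\bigr),$$

where $K_i$ is bounded and linear and $f_i,g_i$ are convex with Lipschitz gradients.
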